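# How Slow Can Nonlinear Deconvolution Be? Iteration Complexity on the Simplex and a Dichotomy in the Power-Law Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract:** Okereke, Bello and Onwukwe estimate the proportions of $N$ cell types by fitting a power-law model of exponent $\theta$ with a projected momentum method, AMLA. We study how many iterations AMLA needs to reach an $\varepsilon$-stationary point in the worst case. We fix $N$, allow any number of genes with nonnegative data, and normalize the gradient along the simplex to be 1-Lipschitz. The step size is fixed, and the parameters lie in the range of the original convergence theorem. If $\theta$ belongs to
$$\mathcal U=(0,\tfrac12)\cup(\tfrac32,2)\cup(\tfrac72,4)\cup(\tfrac{11}2,6)\cup\cdots,$$
the exact order is $\varepsilon^{-1}$ for two cell types, $\varepsilon^{-2}/\log^2(1/\varepsilon)$ for three, and $\varepsilon^{-2}$ for four or more. These are also the exact orders for arbitrary smooth losses. For every other positive exponent, including the published nonconvex choice $1.08$, the order is $\varepsilon^{-1}$ up to a power of $\log(1/\varepsilon)$ that depends on $N$. The set $\mathcal U$ consists precisely of the exponents whose losses, up to additive constants, approximate every smooth function on the simplex.

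**Keywords:** cell-type deconvolution; nonlinear regression; projected gradient; lower bounds; quantitative Sard theorem

## 1. Introduction

The immune composition of a tumor can be estimated from bulk gene expression by comparing the sample with reference profiles of pure cell types. Widely used methods assume that these profiles mix linearly [1,2]. Okereke, Bello and Onwukwe [3] proposed a power-law model instead, together with an accelerated machine learning algorithm (AMLA) for fitting it. Their analysis proves that the squared step lengths are summable, and their evidence for speed is numerical. This leaves open how far the guarantee can be improved.

Square summability gives an $\varepsilon$-stationary point in $O(\varepsilon^{-2})$ iterations. Cartis, Gould and Toint [4,5] showed that this order is sharp for unconstrained steepest descent. However, their iterates travel ever farther as $\varepsilon$ decreases, so their examples do not fit in a simplex. For a single fixed function, Gratton, Sim and Toint [6] improved the bound to $o(\varepsilon^{-2})$ and asked for further refinements. Faster rates are known for a fixed definable function [7], but these depend on the function and so are not uniform in the number of genes.

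For general query algorithms, recent preprints prove that $\varepsilon^{-2}$ is optimal in fixed dimension at least seven [8], and optimal up to logarithms in dimension at least six [9]. In dimensions two and three, much faster algorithms exist on the cube [10]. Query lower bounds therefore cannot determine the cost of a gradient method in those dimensions. None of these results addresses the power-law loss.

The aim of this paper is to determine the worst-case cost of AMLA for a fixed number of cell types. We find the exact order for arbitrary smooth losses, including a squared logarithm in dimension two. We then identify a set of exponents for which the power-law loss attains these orders. For all remaining exponents, we improve $\varepsilon^{-2}$ to nearly $\varepsilon^{-1}$, uniformly in the data, and show that $\varepsilon^{-1}$ cannot be beaten.

## 2. Materials and Methods

### 2.1. Formulation of the Deconvolution Problem

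Fix $N\ge2$ and $\delta,\theta>0$. The proportions range over the simplex
$$C=\Big\{P\in\mathbb R^N: p_j\ge0,\ \sum_jp_j=1\Big\}.$$
Given a nonnegative $M\times N$ reference matrix with rows $S_i$ and measurements $b_i\ge0$, the loss of [3, Equation (11)] is
$$\mathcal L(P)=\frac1M\sum_{i=1}^M\big((\delta+S_iP)^\theta-b_i\big)^2.\tag{1}$$

All gradients and normal cones are taken within the affine hull of $C$. This does not change the algorithm, because projection onto $C$ ignores multiples of $(1,\dots,1)$.

### 2.2. Specification of the Loss Classes

Let $\mathcal K_\theta$ be the set of losses (1) plus arbitrary constants, with $M$ unrestricted. It equals the convex cone of finite sums
$$c+\sum_iw_i(\ell_i^\theta-b_i)^2,\qquad c\in\mathbb R,\quad w_i>0,\quad b_i\ge0,\tag{2}$$
where each $\ell_i$ is affine and positive on $C$. To realize (2), take $M$ large and put $c_i=(Mw_i)^{1/(2\theta)}$. Use the entries $S_{ij}=c_i\ell_i(e_j)-\delta\ge0$ and the measurements $c_i^\theta b_i$, and fill the remaining rows with zeros.

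Let $\mathcal S$ be the class of all functions on $C$ with 1-Lipschitz gradient, and let $\mathcal P_\theta=\mathcal K_\theta\cap\mathcal S$.

### 2.3. The Algorithm and Its Cost

Starting from $v_0,v_1\in C$, AMLA computes
$$w_j=v_j+\alpha_j(v_{j-1}-v_j),\qquad v_{j+1}=\wp_C\big(w_j-\lambda\nabla g(v_j)\big),\tag{3}$$
where $\wp_C$ is the Euclidean projection. If $\nabla g$ is $K$-Lipschitz, replacing $(g,\lambda)$ by $(g/K,\lambda K)$ preserves the iterates. We therefore take $K=1$ and fix any parameters with
$$0<\lambda<1,\qquad 0\le\alpha_j<\frac{2-\lambda}3.\tag{4}$$
This includes all parameters allowed by [3, Theorem 12], and in particular ordinary projected gradient descent.

With $N_C(x)$ denoting the normal cone, define
$$\operatorname{res}(x)=\operatorname{dist}\big(0,\nabla g(x)+N_C(x)\big).$$
A point is *$\varepsilon$-stationary* if $\operatorname{res}(x)\le\varepsilon$. The cost of AMLA on a class $\mathcal F$ is
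$$T_{\mathcal F}(\varepsilon)=\sup_{g\in\mathcal F,\ v_0,v_1\in C}\ \min\{j\ge1:\operatorname{res}(v_j)\le\varepsilon\}.$$
The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $N$, $\lambda$ and, where relevant, $\theta$.

## 3. Results

### 3.1. Worst-Case Iteration Counts

Put
$$\mathcal U=(0,\tfrac12)\cup\bigcup_{n\ge1}(2n-\tfrac12,\,2n).$$
Table 1 gives the main results, which are Theorems 10 and 12 of Appendix A.

**Table 1.** Order of $T_{\mathcal F}(\varepsilon)$ as $\varepsilon\to0$, for fixed $N$ and any parameters satisfying (4). The notation $\widetilde\Theta(\varepsilon^{-1})$ means $\varepsilon^{-1}\lesssim T_{\mathcal F}(\varepsilon)\lesssim\varepsilon^{-1}\log^{c(N)}(1/\varepsilon)$.

| Loss class | $N=2$ | $N=3$ | $N\ge4$ |
|---|---|---|---|
| $\mathcal S$ | $\varepsilon^{-1}$ | $\varepsilon^{-2}/\log^2(1/\varepsilon)$ | $\varepsilon^{-2}$ |
| $\mathcal P_\theta$, $\theta\in\mathcal U$ | $\varepsilon^{-1}$ | $\varepsilon^{-2}/\log^2(1/\varepsilon)$ | $\varepsilon^{-2}$ |
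| $\mathcal P_\theta$, $\theta\notin\mathcal U$ | $\varepsilon^{-1}$ | $\widetilde\Theta(\varepsilon^{-1})$ | $\widetilde\Theta(\varepsilon^{-1})$ |

The upper bounds in fact count all iterates that are not $\varepsilon$-stationary. The lower bounds use $v_0=v_1$.

### 3.2. Exponents That Realize Every Smooth Landscape

Theorem 11 shows that $\mathcal K_\theta$ is dense in the $C^2$ functions on $C$ if and only if $\theta\in\mathcal U$. For these exponents, a member of $\mathcal P_\theta$ can exactly match any finite list of values and gradients taken from a function whose gradient has Lipschitz constant less than one.

This has a consequence beyond AMLA. Suppose that a deterministic method sees only values and gradients at points of $C$, and fails on such a function after a given number of queries. Interpolating at its queries and its output shows that it fails identically on a member of $\mathcal P_\theta$, for every $\theta\in\mathcal U$.

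## 4. Discussion

Each gene contributes a positive multiple of $\ell^{2\theta}$ and a nonpositive multiple of $\ell^\theta$. When $\theta\in\mathcal U$, these contributions can cancel at every order of differentiation. Otherwise, there is an even order at which all contributions have the same sign. A bound on the Hessian of the sum then controls every higher derivative inside the simplex, however many genes are present. For the published exponents $0.92$ and $1.08$, this happens at orders two and four, respectively. The first case is convex, where the order $\varepsilon^{-1}$ is classical for projected gradient descent. The second includes nonconvex losses.

Our upper bounds count nearly critical values, following Yomdin's quantitative Sard theory [11]. Lemma 8 and the use of polynomial approximation come from that theory. Planar functions with Lipschitz gradient are its borderline case. Their critical values have measure zero [12,13], but the usual covering estimate gives no improvement on $\varepsilon^{-2}$. Lemma 5 supplies the sharp improvement.

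The lower bounds interpolate a prescribed run, as in [4], along a curve inspired by Whitney's critical arc [14]. The density proof adapts the differentiation argument for ridge functions [15] to coefficients with prescribed signs. The passage from density to exact interpolation is Yamabe's argument [16].

The results have several limitations. The power of the logarithm for $\theta\notin\mathcal U$ is not determined. The slow examples use artificial data, and we do not bound their number of genes. They also rely on cancellation between genes, so they concern the Lipschitz constant along the simplex, not the larger explicit estimate in [3, Equation (14)]. Finally, stationarity implies neither global optimality nor biological accuracy.

## 5. Conclusions

For a fixed number $N\ge3$ of cell types, the worst-case cost of AMLA on the power-law loss is $\varepsilon^{-2+o(1)}$ when $\theta\in\mathcal U$ and $\varepsilon^{-1+o(1)}$ otherwise. No momentum schedule satisfying (4) changes these exponents.

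## Appendix A

**Definition 1.** A sequence $x_1,\dots,x_n\in\mathbb R^k$ is *spread* if $\|x_i-x_j\|^2\ge|i-j|$ for all $i,j$. Let $n_k(R)$ be the greatest length of a spread sequence in a closed cube of side $R$. Note that a subsequence of a spread sequence is spread.

**Lemma 2** (Whitney–Glaeser extension [17]). *Suppose that finitely many triples $(x_j,f_j,G_j)\in\mathbb R^k\times\mathbb R\times\mathbb R^k$ satisfy*
$$\|G_i-G_j\|\le L\|x_i-x_j\|,\qquad |f_i-f_j-\langle G_j,x_i-x_j\rangle|\le L\|x_i-x_j\|^2.$$
*Then there is $f:\mathbb R^k\to\mathbb R$ with $f(x_j)=f_j$ and $\nabla f(x_j)=G_j$ whose gradient is $c(k)L$-Lipschitz.*

**Lemma 3** ([18,19]).

*(a) Outside a finite set, a real semialgebraic function of one variable is locally defined, continuous, and either strictly monotone or constant.*

*(b) Consider a first-order formula over $\mathbb R$ with at most $m$ variables and $m$ polynomials, of degree at most $d\ge2$. It is equivalent to a quantifier-free formula involving at most $d^{c(m)}$ polynomials, of degree at most $d^{c(m)}$.*

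The next lemma is a variant of the descent estimate in [3, Theorem 12].

**Lemma 4.** *For a run of (3)–(4) on $g\in\mathcal S$, put*
$$a=\frac{2-\lambda}{6\lambda},\quad d_j=\|v_j-v_{j-1}\|,\quad D_j^2=d_{j-1}^2+d_j^2,\quad E_j=g(v_j)+\tfrac32ad_j^2.$$
*Then, for $j\ge2$,*
$$E_j\le E_{j-1}-\tfrac a2D_j^2,\qquad \operatorname{res}(v_j)\le3D_j/\lambda.$$

**Proof.** The vector $z=(w_j-v_{j+1})/\lambda-\nabla g(v_j)$ belongs to $N_C(v_{j+1})$. Testing it against $v_j-v_{j+1}$ gives
$$\lambda\langle\nabla g(v_j),v_{j+1}-v_j\rangle\le-d_{j+1}^2+\alpha_jd_jd_{j+1}.$$
Since $1-\lambda/2=3\lambda a$ and $\alpha_j\le2\lambda a$, smoothness yields
$$g(v_{j+1})-g(v_j)\le-2ad_{j+1}^2+ad_j^2.$$
This is the first claim. For the second,
$$\|\nabla g(v_{j+1})+z\|\le d_{j+1}+(d_{j+1}+d_j)/\lambda\le3D_{j+1}/\lambda.\qquad\square$$

For $\eta\in\{1,\frac12,\frac14,\dots\}$, let $J_\eta=\{j\ge2:\eta<D_j\le2\eta\}$. Since $D_j\le2$, Lemma 4 gives
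$$\#\{j\ge1:\operatorname{res}(v_j)>\varepsilon\}\le1+\sum_{\eta>\lambda\varepsilon/6}|J_\eta|.\tag{A1}$$
If $j_1<j_2<\cdots$ are the elements of $J_\eta$, it also gives
$$\operatorname{res}(v_{j_p})\le\frac{6\eta}\lambda,\qquad 0\le E_{j_p}-g(v_{j_p})\le6a\eta^2,\qquad |E_{j_p}-E_{j_q}|\ge\frac a2\eta^2|p-q|.\tag{A2}$$

**Lemma 5.** *For $R\ge2$, we have $n_1(R)\le R+1$, $n_k(R)\le kR^2+1$, and*
$$n_2(R)\lesssim R^2/\log^2R.$$

**Proof.** The first bound holds because the points are 1-separated. The second follows by comparing $x_1$ with $x_n$. For the third, it suffices to treat $R=2^L$ with $L$ a large integer.

Take a spread sequence in $[0,R]^2$. Let $\iota(x)$ be the least index of a point of the sequence nearest to $x$, and put $\Delta(x)=\max\{1,\|x-x_{\iota(x)}\|\}$. The function $\Delta$ is 1-Lipschitz, and
$$|\iota(x)-\iota(y)|\le\big(\Delta(x)+\Delta(y)+\|x-y\|\big)^2.\tag{A3}$$

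*Choice of scales.* Define $\psi_\rho=(\Delta/\rho)\mathbf 1_{\{\Delta\le4\rho\}}$. The sum of $\psi_\rho$ over all powers of two $\rho$ is at most 8 at every point. Hence there is $\rho=2^l$, with $L/2\le l\le3L/4$, for which $\psi=\psi_\rho$ satisfies
$$\int_{[0,R]^2}\psi\le40R^2/L.\tag{A4}$$
Let $w$ be the largest power of two not exceeding $\rho L/20480$. For large $L$, we have $\rho\le w\le R$.

Divide the square into *blocks* of side $w$, and divide these into *cells* of side $\rho$. Assign each $x_i$ to one cell containing it, and call a cell *occupied* if it receives a point. On occupied cells, $\Delta\le2\rho$. Call two points $x,y$ of occupied cells *far* if $|\iota(x)-\iota(y)|>180\rho^2$.

*Paths between far points.* We claim that every polygonal path joining two far points satisfies
$$\int\psi\,ds\ge\rho.\tag{A5}$$
If $\Delta$ exceeds $4\rho$ on the path, then $2\rho\le\Delta\le4\rho$ on a subarc of length at least $2\rho$, and (A5) follows.

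Otherwise, cut the path into successive arcs, giving the arc that starts at $p$ the length $\Delta(p)/2$. Only the last arc may be shorter. By (A3), the index changes by at most $9\Delta(p)^2$ between the ends of each arc. Each complete arc has $\int\Delta\,ds\ge\Delta(p)^2/4$, and the last arc changes the index by at most $144\rho^2$. Thus
$$180\rho^2<36\int\Delta\,ds+144\rho^2,$$
which again gives (A5).

*Marking cells.* Join each pair $x,y$ in a block $Q$ by a horizontal segment followed by a vertical one. Bound the two line integrals of $\psi$ by its integrals over the full row and column of $Q$. Integrating over $Q\times Q$ and using (A5), we find that the far pairs in $Q$ have measure at most $2w^3\rho^{-1}\int_Q\psi$.

If the occupied cells of $Q$ have total area less than $w^2/16$, mark them all. Otherwise, some point $x_Q$ in those cells is far from a subset of $Q$ of area at most $32w\rho^{-1}\int_Q\psi$. In that case, mark the occupied cells of $Q$ that consist entirely of points far from $x_Q$. By (A4), the total marked area is at most
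$$\frac{R^2}{16}+\frac{1280\,wR^2}{\rho L}\le\frac{R^2}8.$$

*Counting points.* A marked cell receives at most $n_2(\rho)$ points. An unmarked occupied cell of $Q$ contains some $y$ that is not far from $x_Q$. Each $x_i$ in that cell satisfies $|i-\iota(y)|\le\|x_i-x_{\iota(y)}\|^2\le8\rho^2$, so $|i-\iota(x_Q)|\le188\rho^2$. The unmarked cells of $Q$ therefore receive at most $377\rho^2$ points in total. Hence
$$n_2(R)\le377\frac{\rho^2R^2}{w^2}+\frac{R^2}{8\rho^2}\,n_2(\rho).$$
For $a_L=L^24^{-L}n_2(2^L)$, this implies $a_L\le377\cdot40960^2+a_l/2$ with $l<L$. By induction, $a_L$ is bounded. $\square$

**Lemma 6.** *For $k\in\{1,2,3\}$ and large $R$, there is a unit-speed curve $\gamma:[0,\Lambda]\to[0,R]^k$ with 4-Lipschitz derivative such that*
$$|s-s'|\le c_0\big(\|\gamma(s)-\gamma(s')\|+\|\gamma(s)-\gamma(s')\|^2\big),\tag{A6}$$
*where $c_0\ge1$ is absolute. Its length $\Lambda$ is at least a constant times $R$, $R^2/\log^2R$ and $R^2$ for $k=1,2,3$, respectively.*

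**Proof.** For $k=1$, use a segment. For $k=2,3$, list the grid $\{0,\dots,2^n-1\}^k$ in Hilbert order [20]. In this order, consecutive points are adjacent, and each dyadic subcube occupies consecutive positions. Put $\beta=2^{k/2}$ and apply the increasing map
$$t\longmapsto\sum_{l=0}^{n-1}\beta^l\lfloor t/2^l\rfloor$$
to every coordinate. Joining consecutive images gives a simple polygonal path of length at least $2^{kn}-1$. It lies in a cube of side $n2^n$ if $k=2$, and of side $3\beta^n$ if $k=3$. Taking the largest $n$ for which this side is at most $R$ gives the stated lengths.

Say that two distinct vertices have *level* $m$ if, before stretching, their smallest common dyadic cube has side $2^m$. After stretching, their distance is at least $\beta^{m-1}$. An edge whose endpoints have level $l$ has length at most $\beta^l$, and each dyadic cube of side $2^l$ contains $2^k-1$ such edges. The arc between two vertices of level $m$ therefore has length at most
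$$\sum_{l=1}^m2^{k(m-l)}2^k\beta^l\le2^k\beta^{2m}.$$
This is at most 64 times their squared distance.

Now let $p,q$ lie on different edges. There are two cases.

- The edges are parallel and span the same coordinate interval. Their endpoints then form two pairs, each at distance at most $\|p-q\|$. The two corresponding arcs cover the arc from $p$ to $q$, which thus has length at most $128\|p-q\|^2$.
- Otherwise, each edge has an endpoint in the axis-parallel box with opposite corners $p,q$. The arc from $p$ to $q$ then has length at most $2\|p-q\|+64\|p-q\|^2$.

Thus the polygonal path satisfies (A6). Finally, round each corner with a quarter circle of radius $1/4$. The open balls of radius $1/2$ about the vertices are disjoint, and each meets only the edges at its center. Rounding is therefore a bi-Lipschitz change with an absolute constant. It preserves (A6) and the length bounds up to constants. $\square$

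**Lemma 7.** *A number $\theta>0$ belongs to $\mathcal U$ if and only if $\binom\theta q\binom{2\theta}q>0$ for every even $q\ge2$.*

**Proof.** We have
$$q!\binom pq=\prod_{i=0}^{q/2-1}(p-2i)(p-2i-1).$$
The condition therefore says that neither $\theta$ nor $2\theta$ is an integer, and that each interval $(2i,2i+1)$ contains both numbers or neither. It can contain both only if $i=0$, which gives $0<\theta<\frac12$. In the remaining case, $\theta\in(2n-1,2n)$ and $2\theta\in(4n-1,4n)$ for some $n\ge1$. $\square$

**Lemma 8** (cf. [11]). *Let $p$ be a polynomial of degree at most $d\ge2$ in at most $N$ variables. Let $Q$ be a polytope in the unit ball, defined by at most $2N$ linear inequalities, and put $Z=\{u\in Q:\|\nabla p(u)\|\le\eta\}$. Then $p(Z)$ is covered by $d^{c(N)}$ intervals of length $2N\eta$.*

**Proof.** For $t\in p(Z)$, let $\xi(t)$ be the lexicographically least point of the compact set $Z\cap p^{-1}(t)$. Let $B$ consist of those $t\in p(Z)$ near which some coordinate of $\xi$ fails the conclusion of Lemma 3(a). This set is finite and contains the boundary of $p(Z)$. It is defined by a formula of degree at most $2d$, whose numbers of variables and polynomials depend only on $N$. Lemma 3(b) gives $|B|\le d^{c(N)}$.

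The set $p(Z)\setminus B$ consists of at most $|B|$ open intervals. On each of them, every coordinate of $\xi$ is continuous and monotone, so $\xi$ traces a curve in $Z$ of length at most $2N$. Since $p(\xi(t))=t$ and $\|\nabla p\|\le\eta$ on $Z$, the interval has length at most $2N\eta$. $\square$

**Lemma 9.** *Let $\theta\notin\mathcal U$, $g\in\mathcal P_\theta$ and $0<\eta\le1/N$. The set $\{g(x):\operatorname{res}(x)\le\eta\}$ is covered by $\lesssim\log^{c(N)}(1/\eta)$ intervals of length $\eta$.*

**Proof.** By Lemma 7, fix an even $q\ge2$ with $\binom\theta q\binom{2\theta}q\le0$.

*Bounds on Taylor coefficients.* For $x\in C$, put
$$U_x=\Big\{u:\sum_ju_j=0,\ |u_j|\le x_j/2\text{ for all }j\Big\}.$$
Write each $\ell_i$ in (2) as a linear form with positive coefficients. Then $|\ell_i(u)|\le\ell_i(x)/2$ for $u\in U_x$. For such $u$ and $|t|\le1$, expanding the squares gives
$$h(t):=g(x+tu)=c+\sum_i\omega_i(1+\tau_it)^{p_i},\qquad|\tau_i|\le\tfrac12.$$
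In each term, either $p_i=2\theta$ and $\omega_i>0$, or $p_i=\theta$ and $\omega_i\le0$. The nonzero numbers $\omega_i\binom{p_i}q$ therefore all have the same sign. As $q$ is even,
$$|h^{(q)}(t)|\gtrsim\Sigma:=\sum_i\Big|\omega_i\binom{p_i}q\Big|\tau_i^q\qquad(|t|\le1).$$
On the other hand, $|h''|\le1$. The mean value theorem for divided differences, applied to $h''$, gives a point $t$ with $|h^{(q)}(t)|\lesssim1$. Hence $\Sigma\lesssim1$.

For $p\in\{\theta,2\theta\}$ and $n\ge q$, we have $|\binom pn|\lesssim|\binom pq|$. Indeed, the left side is bounded in $n$, and it vanishes if the right side does. The homogeneous Taylor terms $H_n$ of $g$ at $x$ thus satisfy
$$|H_n(u)|=\Big|\sum_i\omega_i\binom{p_i}n\tau_i^n\Big|\lesssim1\qquad(n\ge q,\ u\in U_x).\tag{A7}$$
The Taylor series converges to $g(x+u)$ on $U_x$.

*Polynomial approximation.* Let $C_\eta$ be the set of points of $C$ whose nonzero coordinates are all at least $\eta$. Take $x\in C_\eta$, and write $\nabla_F$ for the gradient along the smallest face $F$ containing $x$. Each point of $U_x/2$ is the center of a ball of radius $\eta/4$, parallel to $F$, contained in $U_x$. Markov's inequality for polynomials and (A7) give $\|\nabla_FH_n\|\lesssim n^2/\eta$ on $U_x/2$. By homogeneity,
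$$|H_n|\lesssim4^{-n},\qquad\|\nabla_FH_n\|\lesssim n^22^{-n}/\eta\qquad\text{on }U_x/4.$$
Consequently, a Taylor polynomial of degree $d\lesssim\log(1/\eta)$ approximates both $g$ and $\nabla_Fg$ within $\eta$ on $x+U_x/4$.

Group the points of $C_\eta$ by their support and by the integers $\lfloor\log_{9/8}x_j\rfloor$ on that support. There are $\lesssim\log^N(1/\eta)$ groups, and each lies in $x+U_x/4$ for any of its members $x$. Apply Lemma 8 to one Taylor polynomial for each group. It follows that the values of $g$ at those points of $C_\eta$ where $\|\nabla_Fg\|\le(2N+1)\eta$ have a cover of the required size.

*Small coordinates.* Suppose that $\operatorname{res}(y)\le\eta$. The gradient at $y$ along the smallest face containing $y$ then has norm at most $\eta$. Transfer the mass of all coordinates smaller than $\eta$ to a largest coordinate. This gives a point $y'\in C_\eta$ in that face with $\|y'-y\|\le2N\eta$. Hence $|g(y')-g(y)|\lesssim\eta^2$, and the gradient at $y'$ along its own smallest face has norm at most $(2N+1)\eta$. Enlarging the preceding cover by a constant factor completes the proof. $\square$

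**Theorem 10.** *Fix $N\ge2$ and parameters satisfying (4). As $\varepsilon\to0$,*
$$T_{\mathcal S}(\varepsilon)\asymp\Phi_N(\varepsilon):=\begin{cases}\varepsilon^{-1},&N=2,\\ \varepsilon^{-2}/\log^2(1/\varepsilon),&N=3,\\ \varepsilon^{-2},&N\ge4.\end{cases}$$
*The lower bound is attained with $v_0=v_1$ by functions with $\frac12$-Lipschitz gradient.*

**Proof.** *Upper bound.* For $x,y\in C$, we have $\langle\nabla g(x),y-x\rangle\ge-\operatorname{res}(x)\|y-x\|$. If both points have residual at most $r$, smoothness gives
$$|g(x)-g(y)|\le r\|x-y\|+\tfrac12\|x-y\|^2\le\tfrac12r^2+\|x-y\|^2.$$
Together with (A2), this yields
$$\tfrac a2\eta^2|p-q|\le c_1\eta^2+\|v_{j_p}-v_{j_q}\|^2,$$
where $c_1$ depends only on $\lambda$. Keep every $m$-th element of $J_\eta$, with $m=\lceil2(c_1+1)/a\rceil$. The corresponding points $v_j/\eta$ form a spread sequence, so $|J_\eta|\lesssim n_{N-1}(2/\eta)$. Lemma 5 and (A1) give the upper bound.

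*Lower bound.* Put $k=\min\{N-1,3\}$ and take the curve of Lemma 6, with $R$ to be chosen below. Let $0<\zeta\le1/8$ be a small absolute constant. Define
$$s_0=s_1=0,\qquad s_{j+1}-s_j=\lambda\zeta-\alpha_j(s_j-s_{j-1}).$$
Since $\alpha_j<2/3$, induction gives $\lambda\zeta/3\le s_{j+1}-s_j\le\lambda\zeta$ for $j\ge1$. Put $T=\lfloor\Lambda/(\lambda\zeta)\rfloor$ and $x_j=\gamma(s_j)$ for $j\le T+1$. For $1\le j\le T$, prescribe
$$f_j=-\zeta s_j,\qquad G_j=-\frac{(x_{j+1}-x_j)+\alpha_j(x_j-x_{j-1})}\lambda.$$
These gradients make $(x_j)$ satisfy (3) without the projection. Since $\gamma'$ is 4-Lipschitz,
$$\|G_j+\zeta\gamma'(s_j)\|\le4\lambda\zeta^2.\tag{A8}$$
In particular, $\|G_j\|\ge\zeta/2$.

For distinct $i,j\in\{1,\dots,T\}$, let $\sigma=|s_i-s_j|\ge\lambda\zeta/3$. The right side of (A8) is at most $12\zeta\min\{\sigma,1\}$. Therefore
$$\|G_i-G_j\|\le28\zeta\min\{\sigma,1\},\qquad |f_i-f_j-\langle G_j,x_i-x_j\rangle|\le14\zeta\min\{\sigma^2,\sigma\}.$$
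Considering separately $\|x_i-x_j\|\le1$ and $\|x_i-x_j\|>1$ in (A6), we obtain
$$\min\{\sigma,1\}\le2c_0\|x_i-x_j\|,\qquad\min\{\sigma^2,\sigma\}\le4c_0^2\|x_i-x_j\|^2.$$
For small enough $\zeta$, Lemma 2 gives an interpolant $f$ with $\frac12$-Lipschitz gradient.

Fix a $k$-dimensional cube in the relative interior of $C$, and identify it isometrically with $[0,c_2]^k$. Let $\pi$ be the orthogonal projection onto its affine span. Set
$$h=3\varepsilon/\zeta,\qquad R=c_2/h,\qquad g(x)=h^2f(\pi(x)/h).$$
The gradient of $g$ is $\frac12$-Lipschitz. Started at $v_0=v_1=hx_1$, AMLA produces the interior points $v_j=hx_j$. For $1\le j\le T$, we have $\operatorname{res}(v_j)=h\|G_j\|>\varepsilon$. Finally, $T\ge\Lambda\gtrsim\Phi_N(\varepsilon)$. $\square$

**Theorem 11.** *Let $N\ge2$ and $\theta>0$.*

*(a) The $C^2$ closure of $\mathcal K_\theta$ contains all affine functions. If $\theta\in\mathcal U$, it contains all $C^2$ functions on $C$.*

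*(b) If $\theta\notin\mathcal U$, some polynomial is not even a uniform limit of members of $\mathcal K_\theta$.*

*(c) Let $\theta\in\mathcal U$, and let $\nabla g$ have Lipschitz constant less than one on $C$. For every finite subset of $C$, some member of $\mathcal P_\theta$ has the same values and gradients as $g$ on that subset.*

**Proof.** (a) The closure $\overline{\mathcal K}_\theta$ is a convex cone containing all constants. For every positive affine $\ell$, it contains $\ell^{2\theta}$ and
$$-\ell^\theta=\lim_{b\to\infty}\frac{(\ell^\theta-b)^2-b^2}{2b}.$$
Suppose that it contains all polynomials of degree less than $n$. Let $u$ be affine and take $\ell=1+\tau u$ with small $\tau>0$. From each of $\ell^{2\theta}$ and $-\ell^\theta$, subtract the terms of order less than $n$ in $\tau$. Dividing by $\tau^n$ and letting $\tau\to0$ gives
$$\binom{2\theta}nu^n\in\overline{\mathcal K}_\theta,\qquad-\binom\theta nu^n\in\overline{\mathcal K}_\theta.$$
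For $n=1$, this gives all affine functions, whatever the value of $\theta$.

Now let $\theta\in\mathcal U$. For even $n$, the two coefficients have opposite signs by Lemma 7. For odd $n$, they are nonzero, and we may replace $u$ by $-u$. In both cases, $\pm u^n\in\overline{\mathcal K}_\theta$. Such powers span the polynomials of degree at most $n$. Induction and the density of polynomials in $C^2$ prove (a).

(b) Choose $q$ as in Lemma 9, and parametrize an edge of $C$ affinely by $t$. The $q$-th derivatives of all members of $\mathcal K_\theta$ along this edge have one common weak sign. Their $q$-th finite differences have the same sign, and this property passes to uniform limits. One of $t^q$ and $-t^q$ violates it.

(c) Let $V$ be the linear map that records values and gradients at the given distinct points. Let $\mathcal B$ be the set of $C^2$ functions whose Hessian has norm less than one throughout $C$. Since $V$ maps onto a finite-dimensional space, $V\mathcal B$ is an open convex set containing zero. By (a), the convex set $V(\mathcal B\cap\mathcal K_\theta)$ is dense in $V\mathcal B$. In finite dimensions, a convex set and its closure have the same interior, so these two sets are equal.

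Choose $t>1$ such that $\nabla(tg)$ still has Lipschitz constant less than one. Slightly dilating $tg$ about the center of $C$ and then mollifying gives members of $\mathcal B$ that converge to $tg$ in $C^1$. Thus $tVg\in\overline{V\mathcal B}$, and so $Vg\in V\mathcal B=V(\mathcal B\cap\mathcal K_\theta)$. $\square$

**Theorem 12.** *Fix $N\ge2$, $\theta>0$ and parameters satisfying (4). As $\varepsilon\to0$, the following hold.*

*(a) If $\theta\in\mathcal U$ or $N=2$, then $T_{\mathcal P_\theta}(\varepsilon)\asymp\Phi_N(\varepsilon)$.*

*(b) If $\theta\notin\mathcal U$, then*
$$\varepsilon^{-1}\lesssim T_{\mathcal P_\theta}(\varepsilon)\lesssim\varepsilon^{-1}\log^{c(N)}(1/\varepsilon).$$

**Proof.** For any $\theta$, Theorem 11(a) provides $g\in\mathcal P_\theta$ with $2\varepsilon\le\|\nabla g\|\le3\varepsilon$ throughout $C$. Start with $v_0=v_1$ at the center of $C$. Since $d_{j+1}\le\frac23d_j+3\varepsilon$, every step has length at most $9\varepsilon$. The iterates therefore remain interior, with residual greater than $\varepsilon$, for $\gtrsim\varepsilon^{-1}$ steps. This proves the lower bounds for $N=2$ and in (b).

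The upper bounds in (a) follow from Theorem 10. For $\theta\in\mathcal U$, apply Theorem 11(c) to the slow example of Theorem 10 at the points $v_1,\dots,v_T$. The resulting member of $\mathcal P_\theta$ produces the same iterates and residuals. This completes (a).

Finally, let $\theta\notin\mathcal U$. For small $\eta$, Lemma 9 and (A2) place the numbers $E_j$, $j\in J_\eta$, in $\lesssim\log^{c(N)}(1/\eta)$ intervals of length $\lesssim\eta$. These numbers are separated by at least $a\eta^2/2$, so
$$|J_\eta|\lesssim\eta^{-1}\log^{c(N)}(1/\eta).$$
For the boundedly many remaining values of $\eta$, the proof of Theorem 10 gives $|J_\eta|\lesssim1$. Summing in (A1) proves (b). $\square$
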